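# Blossom Constraints and Tractable Relaxations of Vertex Packing

Claude

*Autonomous unpublished manuscript*

The clique constraints for vertex packing are hard to separate, yet they all hold on a relaxation over which one can optimize in polynomial time. We ask whether the same is true of Edmonds' blossom constraints, taken over all induced line graphs. If learning parity with noise of rate about $1/(2\sqrt n)$ is hard, the answer is no. Under this assumption, the constraints coming from a class closed under topological minors admit such a relaxation exactly when the class has bounded tree-width. Without any assumption, the same criterion decides whether they admit a semidefinite relaxation of polynomial size.

## 1. Blossom Constraints for Vertex Packing

Graphs are finite and simple, while multigraphs may have parallel edges but no loops. A graph is *subcubic* if its degrees are at most 3. We write $x(S)$ for $\sum_{u\in S}x_u$ and $L(H)$ for the line graph of $H$.

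Let $\mathrm{VP}(G)$ be the convex hull of the incidence vectors of the independent sets of $G$. A *relaxation* assigns to each graph $G$ a compact convex set $R(G)$ with $\mathrm{VP}(G)\subseteq R(G)\subseteq[0,1]^{V(G)}$. It is *tractable* if the weak optimization problem for $R(G)$, in the sense of [12], can be solved in polynomial time.

Two classical families of valid inequalities are

$$x(K)\le 1\qquad\text{for each clique }K,\tag{1.1}$$

$$x(V(C))\le (|V(C)|-1)/2\qquad\text{for each induced odd circuit }C.\tag{1.2}$$

Optimizing over the non-negative solutions of (1.1) is NP-hard [12]. Grötschel, Lovász, and Schrijver [13] got around this with a smaller body $\mathrm{TH}(G)$, which is a tractable relaxation. Intersecting it with the odd circuit relaxation $\mathrm{CVP}(G)$, they obtained a tractable relaxation that satisfies both (1.1) and (1.2).

The two families have a common generalization. Let $H$ be a connected multigraph with an odd number $N\ge3$ of nodes, and suppose that $S\subseteq V(G)$ induces a copy of $L(H)$. The independent subsets of $S$ are the matchings of $H$, so

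$$x(S)\le (N-1)/2\tag{1.3}$$

is valid for $\mathrm{VP}(G)$. We call (1.3) a *blossom constraint* with *root* $H$. Roots with three nodes give (1.1) for $|K|\geq2$, and circuits give (1.2). For a class $\mathcal M$ of graphs, we call (1.3) an *$\mathcal M$-constraint* if the simple graph underlying $H$ is in $\mathcal M$.

When $G$ itself is a line graph, non-negativity, (1.1), and (1.3) describe $\mathrm{VP}(G)$, and one can optimize over this polytope in polynomial time (Edmonds [5]). So it is natural to ask whether the method of [13] can absorb matching theory as well. *Is there a tractable relaxation that satisfies all blossom constraints in every graph?*

Particular constructions are known to fail. Stephen and Tunçel [21] showed this for every fixed number of rounds of the Lovász–Schrijver operator, and Grigoriev [11] for sums of squares of fixed degree. Rothvoss [20] excluded linear programs of subexponential size, and a recent preprint [17] excludes such semidefinite programs. These obstacles already arise for $G=L(K_N)$, where optimization is easy. They therefore say nothing about arbitrary polynomial algorithms. Nor would NP-hardness of separating (1.3) answer the question, as the clique constraints show.

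A negative answer needs an assumption, since VP is itself tractable if P = NP. We use the hardness of *learning parity with noise* in the following form.

**(1.4) HYPOTHESIS.** *Let $U\in\mathbb F_2^{3n\times n}$, $s\in\mathbb F_2^n$, and $c\in\mathbb F_2^{3n}$ be uniformly random. Let each entry of $e\in\mathbb F_2^{3n}$ be 1 with probability $\eta=1/(2\lceil\sqrt n\,\rceil)$, all choices being independent. Then for every randomized polynomial algorithm, the probabilities of accepting $(U,Us+e)$ and of accepting $(U,c)$ differ by $o(1/n)$.*

Assumptions of this kind underlie the public-key cryptosystem of Alekhnovich [1]. As noise can always be added, (1.4) follows from the same statement for smaller noise rates.

Let $\mathcal M$ be closed under topological minors. We prove that, under (1.4), *a tractable relaxation satisfying all $\mathcal M$-constraints exists if and only if $\mathcal M$ has bounded tree-width* (Theorem (5.2)). The negative part needs only planar subcubic roots, inside graphs of maximum degree at most 16. For relaxations given by semidefinite programs of polynomial size, the same dichotomy holds unconditionally (Theorem (4.3)).

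Two further results hold under (1.4). No tractable relaxation that is compatible with taking induced subgraphs, as TH is, can be exact on all line graphs (Corollary (5.3)). Also, the sandwich $\omega(G)\le\vartheta(\bar G)\le\chi(G)$ of Lovász [16] has no polynomially computable analogue in which $\omega$ is raised to the lower bound on $\chi$ given by (1.3) (Theorem (5.4)).

The main step is an unconditional reduction (Theorem (3.1)). It turns a system of equations modulo 2 into a graph in which every contradiction among the equations appears as an induced line graph. It also shows that the planar subcubic case of our problem is as hard as the corresponding problem for all $\{0,\frac12\}$-cuts of all integer programs (Theorem (3.5)).

The closest earlier result is that of Del Pia [4], who showed that 0/1 programming over polytopes of Chvátal rank one is as hard as lattice problems. It concerns general systems and general Chvátal–Gomory cuts, whereas each of our cuts is valid for a planar matching polytope. Caprara and Fischetti [3] proved that exact separation of $\{0,\frac12\}$-cuts is NP-hard, and we use their translation of these cuts into linear algebra modulo 2. The view of $\vartheta$ as separating two disjoint NP sets is found in Pudlák [18].

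We stress that (1.4) is unproved, and that the negative results on running time depend on it. We leave open which other classes with a polynomial vertex packing algorithm can be absorbed into a tractable relaxation. Graphs with no induced $2K_2$ are a natural next case.

## 2. A Parity Problem

Consider affine functions over $\mathbb F_2$,

$$\varphi_i(y)=a_{i0}y_0+a_{i1}y_1+\dots+a_{in}y_n\qquad(i=1,\dots,m),$$

where $y_0$ always denotes the constant 1. Each equation $\varphi_i(y)=0$ comes with a rational *tolerance* $\varepsilon_i\in[0,1]$.

A *contradiction* is a vector $z\in\{0,1\}^m$ such that $\sum_i z_i\varphi_i$ is the constant function 1. Its *cost* is the real number $\sum_i z_i\varepsilon_i$. The system is *refutable* if it has a contradiction of cost less than 1. It is *tolerable* if some random vector $y\in\mathbb F_2^n$ satisfies $\Pr[\varphi_i(y)=1]\le\varepsilon_i$ for all $i$. Every $y$ violates an equation of every contradiction, so no system has both properties.

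**(2.1) PARITY PROBLEM.** *Given a system that is tolerable or refutable, decide which is the case.*

Here and below, an algorithm may answer arbitrarily when neither alternative holds. A related problem, with one assignment and many contradictions, was studied by Tzameret [22], following Feige, Kim, and Ofek [7]. The next proof adapts Alekhnovich's argument [1], in which a sparse vector is planted either in a code or in its dual.

**(2.2) LEMMA.** *Under (1.4), the parity problem has no polynomial algorithm. This remains true if the tolerances are less than 1 and have a common denominator given in unary.*

*Proof.* Suppose that there is such an algorithm. We may assume that it stops in polynomial time on all inputs. With $n$ and $\eta$ as in (1.4), put $m=3n$, $r=\lfloor n/2\rfloor$, and $k=n+r$. Regard a matrix $A\in\mathbb F_2^{m\times k}$, with columns $a_0,\dots,a_{k-1}$, as a system in $k-1$ unknowns with all tolerances equal to $1.1\eta$. Let $\pi_n$ be the probability of the answer "tolerable" when $A$ is uniformly random. We show that $\pi_n$ tends both to 1 and to 0.

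(I) From $U$ and $c_1,\dots,c_r\in\mathbb F_2^m$, form

$$A=(c_1,\ c_1+c_2,\ \dots,\ c_1+c_r,\ U).$$

If the $c_j$ are independent and uniform, then $A$ is uniform.

Suppose instead that $c_j=Us_j+e_j$, with independent $s_j,e_j$ as in (1.4). For each $j$, the vector $e_j$ is the sum of $a_0$ and some other columns of $A$. So there is an assignment $y^j$ with $(\varphi_i(y^j))_i=e_j$. By Chernoff's bound, with probability $1-m\exp(-\Omega(\sqrt n))$ no coordinate equals 1 in more than $1.1\eta r$ of the vectors $e_j$. In that event, a uniform choice among $y^1,\dots,y^r$ shows that the system is tolerable. Hence the answer is "tolerable" with probability $\pi_n'=1-o(1)$.

Given an input $(U,c)$, choose $j\in\{1,\dots,r\}$ uniformly. Generate $c_1,\dots,c_{j-1}$ in the second way and $c_{j+1},\dots,c_r$ in the first, put $c_j=c$, and run the algorithm on $A$. By telescoping, the acceptance probabilities of this test on the two distributions in (1.4) differ by $|\pi_n'-\pi_n|/r$. So $\pi_n'-\pi_n\to0$, and $\pi_n\to1$.

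(II) Given $(U,c)$, put $A=0$ if the matrix $(U,c)$ has rank less than $n+1$. Otherwise choose the columns of $A$ independently and uniformly subject to

$$U^Ta_j=0\quad(j\ge0),\qquad c^Ta_0=1,\qquad c^Ta_j=0\quad(j\ge1).$$

Suppose first that $c$ is uniform. With probability $1-o(1)$, the rank of $(U,c)$ is $n+1$. Then $a_1,\dots,a_{k-1}$ are fewer than $3n/2$ random vectors in a space of dimension $2n-1$, and $a_0$ lies outside that space. So $A$ has rank $k$ with probability $1-o(1)$. The distribution of $A$ is invariant under left multiplication by $\mathrm{GL}_m(\mathbb F_2)$, which acts transitively on the matrices of rank $k$. Hence it has total variation distance $o(1)$ from the uniform distribution, and the answer is "tolerable" with probability $\pi_n+o(1)$.

Now suppose that $c=Us+e$. With probability $1-o(1)$, the matrix $U$ has rank $n$, and $e$ is non-zero, lies outside the column space of $U$, and has at most $1.1\eta m$ ones. Then $e^Ta_j=c^Ta_j$ for all $j$. So $e$ is a contradiction, of cost at most

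$$1.21\,\eta^2m\le1.21\cdot\tfrac34<1.$$

Thus the answer is "tolerable" with probability $o(1)$. By (1.4), $\pi_n\to0$. ∎

## 3. Hiding the Line Graph of a Planar Graph

Deleting equations $0=0$, repeating equations, and adding unused unknowns do not affect the parity problem. So we assume that $m,n\ge2$ and that no $\varphi_i$ is identically zero.

**(3.1) THEOREM.** *From $\varphi_1,\dots,\varphi_m$ one can construct in polynomial time a graph $G$ with $O(mn)$ nodes and maximum degree at most 16, a connected planar subcubic graph $H$ with an odd number $N\ge mn$ of nodes, and an affine map $\varepsilon\mapsto x^\varepsilon$ from $[0,1]^m$ to $[0,1]^{V(G)}$, with the following properties.*

(a) *For every contradiction $z$ there is a set $S_z\subseteq V(G)$, inducing a copy of $L(H)$, such that for all $\varepsilon$*

$$x^\varepsilon(S_z)=\frac12\Big(N-\sum_i z_i\varepsilon_i\Big).$$

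(b) *If the system with tolerances $\varepsilon$ is tolerable, then $x^\varepsilon\in\mathrm{VP}(G)$.*

In particular, if the system is refutable then $x^\varepsilon$ violates a blossom constraint with root $H$.

The idea is to add up the terms $z_ia_{ij}y_j$ once along the rows and once along the columns of a grid. As $z$ varies, each partial sum ranges over at most two functions of $y$, so a small graph can provide for all $z$ at once. We pass from parities to matchings by the triangles of Fisher [8], and from local labels to a graph in the manner of Feige et al. [6].

Take the grid with nodes $(i,j)$, in rows $1\le i\le m$ and columns $0\le j\le n$. Give each edge $e$ a *list* $\Lambda_e$ of affine functions of $y$, as follows.

- The edge from $(i,j)$ to $(i,j+1)$ gets $\{0,\ a_{i0}y_0+\dots+a_{ij}y_j\}$.
- The edge from $(i,j)$ to $(i+1,j)$ gets $\{0,\ y_j\}$.

Split each node of degree 4 into two nodes joined by a new edge. One of them keeps the left and upper edges, and the other keeps the right and lower edges. The list of the new edge consists of all sums of a member of the left list and a member of the upper list. If the number of nodes is now even, subdivide one original edge and give its list to both halves.

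Call the resulting graph $\Gamma$. It is planar and 2-connected, it has an odd number of nodes, and each node $p$ has degree $d_p\in\{2,3\}$. Write $\delta(p)$ for the set of edges at $p$. The nodes $q_0=(m,0)$ and $q_i=(i,n)$, $1\le i\le m$, are distinct and have not been split.

A tuple $\lambda=(\lambda_e\in\Lambda_e: e\in\delta(p))$ is *admissible* at $p$ if

$$\sum_{e\in\delta(p)}\lambda_e=\begin{cases}1&\text{when }p=q_0,\\ 0\text{ or }\varphi_i&\text{when }p=q_i,\ i\ge1,\\ 0&\text{otherwise.}\end{cases}\tag{3.2}$$

These are identities between affine functions. Put $\varepsilon(p,\lambda)=\varepsilon_i$ if $p=q_i$ with $i\ge1$ and the sum is $\varphi_i$. In all other cases put $\varepsilon(p,\lambda)=0$.

**(3.3) LEMMA.** *For every contradiction $z$ one can choose $\lambda^z_e\in\Lambda_e$, $e\in E(\Gamma)$, so that the choice is admissible at every node and its sum at $q_i$ is $z_i\varphi_i$ for $1\le i\le m$.*

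*Proof.* Put

$$h_{ij}=z_i\sum_{l\le j}a_{il}y_l,\qquad v_{ij}=\Big(\sum_{l\le i}z_la_{lj}\Big)y_j.$$

Assign $h_{ij}$ to the edge from $(i,j)$ to $(i,j+1)$, and $v_{ij}$ to the edge from $(i,j)$ to $(i+1,j)$. These functions belong to the lists. At every node of the grid we have

$$h_{i,j-1}+h_{ij}=z_ia_{ij}y_j=v_{i-1,j}+v_{ij},$$

so the four terms sum to 0. The terms that correspond to no edge are

$$h_{i,-1}=0,\qquad v_{0j}=0,\qquad h_{in}=z_i\varphi_i,\qquad v_{mj}.$$

Since $z$ is a contradiction, $v_{m0}=1$ and $v_{mj}=0$ for $j\ge1$. This gives the required sums in the grid.

At a split node, assign $h_{i,j-1}+v_{i-1,j}$ to the new edge. Then the sum at each of its ends is 0. The two halves of a subdivided edge keep its function. ∎

We now define $H$. Replace each node $p$ of $\Gamma$ by three nodes, among them one *port* for each $e\in\delta(p)$. If $d_p=3$, join the three ports by a triangle. If $d_p=2$, join both ports to the third node. These are the *inner edges* at $p$. Each inner edge at $p$ misses exactly one port of $p$, and different inner edges miss different ports. *Mark* one inner edge at each $p$. Finally, each edge $e$ of $\Gamma$ becomes an *outer edge*, joining its two ports. The graph $H$ is connected, planar, and subcubic, and $N=3|V(\Gamma)|$ is odd.

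The graph $G$ has two kinds of nodes:

- the pairs $(e,\mu)$, where $e$ is an outer edge and $\mu\in\Lambda_e$;
- the pairs $(f,\lambda)$, where $f$ is an inner edge at some $p$ and $\lambda$ is admissible at $p$.

Join $(f,\lambda)$ to $(f',\lambda)$ whenever $f$ and $f'$ are different inner edges at the same $p$. Join $(f,\lambda)$ to $(e,\lambda_e)$ whenever the outer edge $e$ meets $f$ in $H$. There are no other edges. Define $x=x^\varepsilon$ by

$$x_{(e,\mu)}=\frac12,\qquad x_{(f,\lambda)}=\begin{cases}2^{1-d_p}&\text{if $f$ is marked},\\ 2^{1-d_p}\,(1-\varepsilon(p,\lambda))&\text{otherwise.}\end{cases}\tag{3.4}$$

*Proof of Theorem (3.1).* Each list has at most four members, so $G$ has $O(mn)$ nodes. At each node of $\Gamma$ at most one list has more than two members, and at the nodes $q_i$ none has. By (3.2), at most four admissible tuples at $p$ therefore have a prescribed entry $\lambda_e$. An outer edge meets at most two inner edges at each end, so a node $(e,\mu)$ has degree at most $2\cdot2\cdot4=16$. The other nodes have degree at most 4.

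(a) Let $S_z$ consist of the pairs $(e,\lambda^z_e)$ for the outer edges, and the pairs $(f,\lambda^z|_{\delta(p)})$ for the inner edges $f$ at each $p$. By Lemma (3.3) these are nodes of $G$, one for each edge of $H$. Outer edges are pairwise disjoint, and two inner edges meet exactly when they belong to the same $p$. So two nodes of $S_z$ are adjacent exactly when their edges meet in $H$. Thus $S_z$ induces $L(H)$.

Share the weight of each outer edge equally between its two ends. For both $d=2$ and $d=3$ we have

$$d/4+d\,2^{1-d}=3/2,\qquad(d-1)\,2^{1-d}=1/2.$$

So $p$ contributes $\frac32-\frac12\varepsilon(p,\lambda^z|_{\delta(p)})$ to $x^\varepsilon(S_z)$. Summing over $p$ gives (a).

(b) Let $y$ be a random vector with $\Pr[\varphi_i(y)=1]\le\varepsilon_i$ for all $i$. Let $\mathcal J$ be the set of those $g\in\mathbb F_2^{E(\Gamma)}$ whose sum over $\delta(p)$ is 0 for $p=q_0$ and 1 for every other $p$. This set is non-empty, because $\Gamma$ is connected and $|V(\Gamma)|-1$ is even. Choose $g\in\mathcal J$ uniformly and independently of $y$.

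Any two edges at $p$ lie on a common circuit of $\Gamma$. Adding this circuit permutes $\mathcal J$ and changes just these two coordinates in $\delta(p)$. Hence $g|_{\delta(p)}$ is uniform among the $2^{d_p-1}$ vectors of its parity. In particular, each $g_e$ is uniform.

For $\lambda$ admissible at $p$, put

$$u(p,\lambda)=\big(g_e+\lambda_e(y):e\in\delta(p)\big).$$

For fixed $y$, this vector is also uniform among the vectors of its parity. By (3.2) the parity is odd, except when $p=q_i$ with $i\ge1$, the sum of $\lambda$ is $\varphi_i$, and $\varphi_i(y)=1$. So the parity is even with probability at most $\varepsilon(p,\lambda)$.

Define a random set $I\subseteq V(G)$ by the following rules.

- Put $(e,\mu)$ in $I$ if $g_e+\mu(y)=1$.
- Put $(f,\lambda)$ in $I$ if $u(p,\lambda)$ is the unit vector of the port missed by $f$, or if $u(p,\lambda)=0$ and $f$ is marked.

For given $p$ and $\lambda$, at most one pair $(f,\lambda)$ is in $I$. If $(f,\lambda)\in I$ and the outer edge $e$ meets $f$, then $g_e+\lambda_e(y)=0$, and so $(e,\lambda_e)\notin I$. Thus $I$ is independent.

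Each $(e,\mu)$ lies in $I$ with probability $\frac12$. If $f$ is marked, then $(f,\lambda)$ is selected by exactly one vector of each parity, so it lies in $I$ with probability $2^{1-d_p}$. If $f$ is unmarked, it is selected by exactly one odd vector, so the probability is at least $2^{1-d_p}(1-\varepsilon(p,\lambda))$. Hence $x^\varepsilon$ is dominated by the expected incidence vector of $I$. As $\mathrm{VP}(G)$ is closed downward in the non-negative orthant, $x^\varepsilon\in\mathrm{VP}(G)$. ∎

Nothing is lost in this reduction. For an integral system $Cx\le b$, a *$\{0,\frac12\}$-cut* is an inequality $\frac12z^TCx\le\frac12(z^Tb-1)$, where $z$ is a 0/1 vector, all entries of $z^TC$ are even, and $z^Tb$ is odd.

**(3.5) THEOREM.** *The following problems are polynomially equivalent.*

(i) *The parity problem.*

(ii) *Given a graph $G$ and a rational vector $x$, decide between "$x\in\mathrm{VP}(G)$" and "$x$ violates a blossom constraint whose root is a planar subcubic graph."*

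(iii) *Given an integral system $Cx\le b$ and a rational vector $x$, decide between "$x$ is a convex combination of integral solutions" and "$x$ violates a $\{0,\frac12\}$-cut."*

*Proof.* Theorem (3.1) reduces (i) to (ii).

To reduce (ii) to (iii), take the non-negativity constraints and the constraints (1.1) with $|K|\le3$. Their integral solutions are the incidence vectors of independent sets. For a subcubic root, the $N$ stars are distinct cliques of this kind, and their constraints add up to $2x(S)\le N$. So (1.3) is a $\{0,\frac12\}$-cut.

To reduce (iii) to (i), we may assume that $Cx\le b$, since otherwise the first alternative is excluded. Writing $C_i$ for the rows of $C$, put

$$\varphi_i(y)=b_i+C_iy\pmod 2,\qquad\varepsilon_i=\min\{1,\ b_i-C_ix\}.$$

The vector $z$ of a violated cut is a contradiction of cost at most $z^T(b-Cx)<1$. Suppose instead that $x$ is the mean of a random integral solution $Y$. Then $b_i-C_iY$ is a non-negative integer with mean $b_i-C_ix$, so it is odd with probability at most $\varepsilon_i$. Hence $Y$ modulo 2 shows that the system is tolerable. ∎

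Both alternatives in (ii) have short certificates, the first by Carathéodory's theorem. A many-one reduction from an NP-complete problem to (ii) would therefore imply NP = coNP. This is our reason for using a hypothesis such as (1.4).

## 4. Relaxations with Small Lifts

A *semidefinite lift* of size $s$ represents a convex set as an affine image of an affine section of the cone of positive semidefinite $s\times s$ matrices. The lift is *linear* if only diagonal matrices are used. This section does not use (1.4).

We begin with the positive side, which combines Lasserre's relaxations [14] with the familiar gluing of distributions along a tree (compare Bienstock and Özbay [2]). Fix $k\ge1$. Consider the vectors $(w_I: I\subseteq V(G),\ |I|\le2k)$ such that $w_\emptyset=1$, $w_I=0$ whenever $I$ is not independent, and the matrix $(w_{I\cup J})_{|I|,|J|\le k}$ is positive semidefinite. Their projection to the singletons is the relaxation $\mathrm{TH}_k(G)$ of [9], and $\mathrm{TH}_1=\mathrm{TH}$.

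**(4.1) LEMMA.** *For fixed $k$, the relaxation $\mathrm{TH}_k$ is tractable and has semidefinite lifts of polynomial size. It satisfies every blossom constraint whose root has tree-width less than $k$.*

*Proof.* The definition provides the lift. Use as coordinates the $w_I$ with $I$ non-empty and independent. Positive semidefiniteness gives $|w_I|\le1$. Each independent set $J$ with $|J|\le2k$ gives a feasible 0/1 vector, with $w_I=1$ exactly for $I\subseteq J$, and these vectors span a full-dimensional simplex. Since positive semidefiniteness can be separated in polynomial time, the ellipsoid method [12] yields tractability.

Let $S$ induce $L(H)$, and take a tree-decomposition of $H$ with bags of at most $k$ nodes. Replace each bag by the set of edges that meet it. This gives a tree-decomposition of $G[S]$ in which each bag $B$ is a union of at most $k$ cliques. So independent subsets of $B$ have at most $k$ elements.

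For an independent set $I\subseteq B$, let $X_I$ be the function on the independent subsets of $B$ that indicates whether they contain $I$. The $X_I$ form a basis of the real functions on these subsets. Given a feasible $w$, define a linear functional by $\ell(X_I)=w_I$. Then $\ell(X_IX_J)=w_{I\cup J}$, so $\ell$ is non-negative on squares, and in particular on all indicator functions. As $\ell(1)=1$, it is the expectation with respect to a probability distribution on the independent subsets of $B$.

The distributions of neighboring bags agree on their intersection, where both are determined by the same numbers $w_I$. Sampling conditionally along the tree gives a random subset of $S$ with these marginals. It is independent, since every edge of $G[S]$ lies in a bag. So the vector $(w_{\{u\}}:u\in S)$ lies in $\mathrm{VP}(G[S])$ and satisfies (1.3). ∎

For lower bounds we use the factorization theorem of Yannakakis [23] and its conic version [10]. Suppose that a convex set has a linear (semidefinite) lift of size $s$. Then the matrix of slacks of any finitely many valid inequalities, at any finitely many points of the set, has non-negative (positive semidefinite) rank at most $s+1$.

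For a system $\varphi_1,\dots,\varphi_m$, let $W$ be the matrix with a row for each contradiction $z$, a column for each $y\in\mathbb F_2^n$, and entries

$$W_{zy}=|\{i: z_i=1,\ \varphi_i(y)=1\}|-1.$$

**(4.2) LEMMA.** *Let $G$ and $H$ be as in Theorem (3.1). Let $P\supseteq\mathrm{VP}(G)$ be a convex set satisfying the blossom constraints with root $H$. If $P$ has a linear (semidefinite) lift of size $s$, then $W$ has non-negative (positive semidefinite) rank at most $s+1$.*

*Proof.* For each $y$, take $\varepsilon_i=\varphi_i(y)\in\{0,1\}$. With these tolerances the system is tolerable, so $x^\varepsilon\in P$. By Theorem (3.1)(a), the slack of this point in the constraint for $S_z$ is $W_{zy}/2$. ∎

If a class is closed under topological minors and has unbounded tree-width, then it contains every planar subcubic graph. Indeed, such a graph is a minor of some member, by Robertson and Seymour [19], and a subcubic minor is a topological minor.

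**(4.3) THEOREM.** *Let $\mathcal M$ be closed under topological minors. Some relaxation with semidefinite lifts of polynomial size satisfies all $\mathcal M$-constraints if and only if $\mathcal M$ has bounded tree-width. The same holds if only graphs $G$ of maximum degree at most 16 are considered.*

*Proof.* Sufficiency is Lemma (4.1). For necessity we use two known results. For $F:\{0,1\}^t\to\mathbb R_+$, let $d(F)$ be the least degree of a sum of squares of polynomials that agrees with $F$ on $\{0,1\}^t$.

First, fix $F$, and consider the matrix $(F(y|_T))$ indexed by the $t$-subsets $T$ of $\{1,\dots,n\}$ and by $y\in\{0,1\}^n$. Lee, Raghavendra, and Steurer [15] proved that its positive semidefinite rank is $\Omega((n/\log n)^{(d(F)-2)/4})$.

Second, Grigoriev [11] proved that the Tseitin systems of bounded-degree expanders need Positivstellensatz refutations of unbounded degree. These systems consist of distinct non-trivial equations modulo 2 that sum to $1=0$. Each equation has at most $r$ unknowns, where $r$ is a constant. For such a system, let $F$ be the number of violated equations minus 1. Then $F\ge0$, and writing $F$ as a sum of squares gives a refutation. So $d(F)$ is unbounded over these systems.

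Now apply Theorem (3.1) to the list of all non-zero affine functions that involve at most $r$ of $n$ unknowns. The resulting graph $G_n$ has $O(n^{r+1})$ nodes. Placing a fixed Tseitin system on any $t$-set $T$ of unknowns gives a contradiction. So for each of the functions $F$ above and all large $n$, the matrix $W$ contains $(F(y|_T))$. Its positive semidefinite rank thus grows faster than every polynomial in $n$. If $\mathcal M$ has unbounded tree-width, then it contains the root $H$, and Lemma (4.2) completes the proof. ∎

**(4.4) COROLLARY.** *There are arbitrarily large graphs $G$ of maximum degree at most 16 with the following property. If a polyhedron contains $\mathrm{VP}(G)$ and satisfies all blossom constraints with planar subcubic roots, then its linear lifts have size $2^{\Omega(|V(G)|^{1/3})}$.*

*Proof.* Let $n\geq4$ be even. Take unknowns $y_1,\dots,y_{n-1}$ and put $y_n=1+y_1+\dots+y_{n-1}$, so that assignments correspond to the odd sets $T$ of nodes of $K_n$. Take the functions $y_u+y_v$ for $uv\in E(K_n)$. Every perfect matching $M$ is a contradiction, and the corresponding entries of $W$ are $|M\cap\delta(T)|-1$. This matrix has non-negative rank $2^{\Omega(n)}$ by Rothvoss [20], while $G$ has $O(n^3)$ nodes. Apply Lemma (4.2). ∎

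Given the bound in the preprint [17], the same proof applies to semidefinite lifts.

## 5. Optimization in Polynomial Time

We now allow arbitrary algorithms.

**(5.1) LEMMA.** *Let $R$ be a relaxation and $N_0$ a constant. Suppose that, on graphs of maximum degree at most 16, $R$ is tractable and satisfies every blossom constraint whose root is a planar subcubic graph with at least $N_0$ nodes. Then all three problems of Theorem (3.5) can be solved in polynomial time.*

*Proof.* It suffices to solve the parity problem. Add unused unknowns until $mn\ge N_0$, and construct $G$ and $x=x^\varepsilon$ by Theorem (3.1). Let $v=|V(G)|$, and let $D$ be a common denominator of the entries of $x$. Put

$$\theta=\frac1{4vD},\qquad x'=(1-\theta)\,x+\frac{\theta}{2v}\,\mathbf 1.$$

The ball of radius $1/(2v)$ about $\mathbf 1/(2v)$ lies in the simplex spanned by 0 and the unit vectors, and hence in $\mathrm{VP}(G)$. If the system is tolerable, then $x\in\mathrm{VP}(G)$, so $R(G)$ contains the ball of radius $\theta/(2v)$ about $x'$.

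If the system is refutable, then $x$ violates a blossom constraint that is valid for $R(G)$. Its right-hand side is an integer, so the violation is at least $1/D$. The violation by $x'$ is then at least $1/D-\theta v=3/(4D)$. Hence the distance from $x'$ to $R(G)$ is at least $3/(4D\sqrt v)>\theta$.

For convex bodies with known inscribed and circumscribed balls, weak optimization and weak separation are polynomially equivalent [12]. One call of weak separation at $x'$, with precision $\theta/(4v)$, distinguishes the two cases. ∎

**(5.2) THEOREM.** *Assume (1.4), and let $\mathcal M$ be closed under topological minors. Some tractable relaxation satisfies all $\mathcal M$-constraints if and only if $\mathcal M$ has bounded tree-width. The same holds if only graphs $G$ of maximum degree at most 16 are considered.*

*Proof.* Sufficiency is Lemma (4.1). If the tree-width is unbounded, then $\mathcal M$ contains all planar subcubic graphs, and Lemmas (5.1) and (2.2) exclude such a relaxation. ∎

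One can easily make a tractable relaxation exact on line graphs, by recognizing them and treating them separately. We show that this cannot be done consistently. Call $R$ *hereditary* if it is invariant under isomorphisms and, for every $S\subseteq V(G)$, the set $R(G[S])$ is both the projection of $R(G)$ to $\mathbb R^S$ and the intersection of $R(G)$ with that coordinate subspace. Examples are $\mathrm{TH}_k$ and $\mathrm{TH}\cap\mathrm{CVP}$.

**(5.3) COROLLARY.** *Assume (1.4), and let $R$ be a tractable hereditary relaxation. Then $R(L(H))\ne\mathrm{VP}(L(H))$ for infinitely many planar subcubic graphs $H$. Moreover, for infinitely many odd $N$,*

$$\max\{\mathbf 1^Tx: x\in R(L(K_N))\}>(N-1)/2.$$

*Proof.* By Lemmas (5.1) and (2.2), there are planar subcubic roots $H$, with $N$ arbitrarily large, whose constraint is violated by a point of some $R(G)$. Projecting this point gives a point of $R(L(H))$ with coordinate sum greater than $(N-1)/2$. Since $L(H)$ is an induced subgraph of $L(K_N)$, extending it by zeros gives such a point of $R(L(K_N))$. ∎

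Finally, convexity can be dropped altogether. Let $\beta(G)$ be the largest of $\omega(G)$ and the ratios $2|S|/(N-1)$ over all blossom constraints of $G$. A color class meets $S$ in at most $(N-1)/2$ nodes, so

$$\omega(G)\le\beta(G)\le\chi(G).$$

For line graphs, $\beta$ is the fractional chromatic number, by [5]. For all graphs, a number between $\omega(G)$ and $\chi(G)$ can be found in polynomial time by rounding an approximation of $\vartheta(\bar G)$.

**(5.4) THEOREM.** *Under (1.4), no polynomial algorithm finds, for every graph $G$, a rational number between $\beta(G)$ and $\chi(G)$.*

*Proof.* Take a system whose tolerances are less than 1 and have a common denominator given in unary. Construct $G$, $H$, and $x=x^\varepsilon$ by Theorem (3.1). By (3.4), the entries of $x$ are positive and have a polynomially bounded common denominator $D$. Put $v=|V(G)|$ and $t=DN(v+1)$. Obtain $G'$ by substituting a clique of $tx_u$ nodes for each node $u$ of $G$. This graph has polynomial size.

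Suppose that the system is tolerable. By Carathéodory's theorem, $x$ is a convex combination of the incidence vectors of at most $v+1$ independent sets, with coefficients $\alpha_l$, say. Taking the $l$th set $\lceil t\alpha_l\rceil$ times covers each node $u$ at least $tx_u$ times. Hence

$$\chi(G')\le t+v+1.$$

Suppose that the system has a contradiction $z$ of cost less than 1. Then $x(S_z)\ge(N-1)/2+1/D$. The cliques substituted for the nodes of $S_z$ induce the line graph of a multigraph obtained from $H$ by multiplying edges. Hence

$$\beta(G')\ge\frac{2t\,x(S_z)}{N-1}\ge t+\frac{2t}{D(N-1)}>t+2(v+1).$$

Any number between $\beta(G')$ and $\chi(G')$ therefore decides the parity problem, and the theorem follows from Lemma (2.2). ∎
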